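\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\res}{res}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A short complexity proof for the inexact power augmented Lagrangian method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the total complexity theorem of Bodard, Oikonomidis, Laude and Patrinos for the inexact augmented Lagrangian method with penalty $\Vert\cdot\Vert^{1+\nu}$, $\nu\in(0,1]$.
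The original proof treats the H\"older-smooth subproblems with the theory of inexact oracles, and then converts function gaps into residuals.
We show that both stages can be dropped.
A short projected gradient step already solves the subproblem, and a long one satisfies the quadratic upper bound of smooth optimization with a margin.
This margin limits the number of long steps that the fast gradient method can take.
The argument also sharpens the theorem: dual and primal tolerances $\varepsilon_\varphi$ and $\varepsilon_A$ are met within $\widetilde O(\max\{\varepsilon_\varphi^{-2-1/\nu},\varepsilon_A^{-1-2\nu}\})$ gradient evaluations.
\end{abstract}

\section{Introduction}

The subject of this note is the \emph{nonconvex} problem
\begin{equation}\label{eq:P}\tag{P}
    \min_{x\in\bR^n}\ \varphi(x):=f(x)+g(x)\quad\text{s.t.}\quad A(x)=0,
\end{equation}
in which $f:\bR^n\to\bR$ and $A:\bR^n\to\bR^m$ are continuously differentiable and $g$ is proper, lsc and convex.
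\citet{bodard} solve it by an augmented Lagrangian method (ALM) built on
\[
    \psi_\beta(x,y):=f(x)+\langle y,A(x)\rangle+\beta\phi(A(x)),\qquad \phi:=\tfrac{1}{1+\nu}\Vert\cdot\Vert^{1+\nu},\quad \nu\in(0,1].
\]
Their main result (Theorem 5 of that paper) bounds the total work of a triple-loop scheme. The ALM calls an inexact proximal point method, which in turn calls the \emph{fast gradient method} (FGM).
We give a simpler proof of this result and of its variant for linear constraints (their Theorem 6).

\subsection{Background and motivation}

\paragraph{The known bounds}
Both theorems state that a point with dual residual at most $\varepsilon_\varphi$ and constraint violation at most $\varepsilon_A$ is found within
\begin{equation}\label{eq:T}
    \max\{T_\varphi,T_A\}\ \text{ FGM iterations},\qquad T_\varphi=\widetilde O(\varepsilon_\varphi^{-p}),\quad T_A=\widetilde O(\varepsilon_A^{-\nu p}).
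\end{equation}
For nonlinear and for linear constraints, respectively, the exponent $p$ equals
\begin{equation}\label{eq:old}
    p_{\rm nl}=3+\tfrac{1-\nu}{1+3\nu}\Big(1+\tfrac{2(1+\nu)}{\nu}\Big),\qquad
    p_{\rm lin}=2+2\,\tfrac{1-\nu}{1+3\nu}\,\tfrac{1+\nu}{\nu}+\tfrac{2}{1+3\nu}.
\end{equation}

\paragraph{The source of the difficulty}
For $\nu<1$ the innermost objectives have only H\"older continuous gradients, so the quadratic upper bound on which FGM relies holds only up to an additive error.
The original proof imports a rate for the function gap from \citet{devolder}, which accounts for the accumulation of these errors.
The middle loop, however, asks for a small residual.
An additional projected gradient step and three further lemmas are used to pass from the gap to the residual.

\paragraph{Short and long steps}
The H\"older remainder $Hs^{1+\nu}$ of a step of length $s$ exceeds a given multiple of $s^2$ only when $s$ is small.
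But a short step certifies a small residual, and we may then stop.
Up to that moment no error has occurred, so there is nothing to accumulate, and at that moment there is nothing left to convert.

\subsection{Related work}

For $\nu=1$, the outer loop and its feasibility estimate are due to \citet{sahin}.
\citet{li} reached the complexity $\widetilde O(\varepsilon^{-3})$ by adding a proximal point loop of the kind used by \citet{kong}.
The extension to $\nu<1$ is that of \citet{bodard}, and we know of no other proof of it.
Our Lemmas~\ref{lem:outer}, \ref{lem:curv} and \ref{lem:ppm} are condensed forms of arguments in these papers, with weak convexity obtained as in \citet[Lemma 4.2]{dp}.
Other penalties have since been studied under related regularity conditions, including quadratic ones by \citet{goyens} and smoothed exact ones by \citet{zuo}.
The latter attain $O(\varepsilon^{-2})$ oracle calls with a different, prox-linear algorithm.

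Viewing H\"older smoothness as smoothness with an additive error is the standard approach \citep{devolder,nesterov15}, and it is also used for gradient norm minimization \citep{pelleriti}.
See \citet{chen} for recent work on the strongly convex case.
The principle used here, that a H\"older constant can stand in for a Lipschitz constant as long as the trial points are not nearly stationary, is also known.
It underlies universal regularization methods \citep{martinez,cgt} and, closest to our use, the accelerated tensor methods of \citet{gn20,gn22}.
We combine it with the estimate sequence induction of \citet{nesterov05}, in the strongly convex form of \citet{devolder}.

\subsection{Contributions}

\begin{itemize}
    \item We bound the cost of a proximal update by one induction \emph{without error terms} (Lemma~\ref{lem:step} and Theorem~\ref{th:fgm}).
    This replaces Theorem 3 and Lemmas 7--9 of \citet{bodard}, together with the inexact oracle theory behind them.
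    No convergence result is quoted in our proof.
    \item Under the original assumptions we obtain \eqref{eq:T} with $p=2+\frac1\nu$, and with $p=\frac32+\frac1\nu$ for linear constraints (Theorem~\ref{th:main}).
    These exponents equal \eqref{eq:old} at $\nu=1$ and are \emph{strictly smaller} for $\nu<1$.
\end{itemize}
Section~\ref{sec:general}, which the main proof does not use, treats the double-loop bound of the same paper.
That bound needs a boundedness hypothesis, and under this hypothesis it too follows from Lemma~\ref{lem:step}.

\subsection{Notation, definitions, and assumptions}

Norms are Euclidean or spectral, $J_A$ is the Jacobian of $A$, and $N_{\cX}$ is the normal cone of a convex set $\cX$.
A function $h$ is $(H,q)$-H\"older smooth on a set if $\Vert\nabla h(x')-\nabla h(x)\Vert\le H\Vert x'-x\Vert^q$ there.
Its \emph{residual} is
\[
    \res_h(x):=\dist(-\nabla h(x),\partial g(x)).
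\]
We have $\nabla\phi(u)=\Vert u\Vert^{\nu-1}u$ for $u\neq0$, and $\nabla\phi(0)=0$.
Constants hidden in $O$, $\Theta$ and $\widetilde O$ may depend on the problem and on the inputs of Algorithm~\ref{alg:alm}, but not on iteration counters or tolerances. The symbol $\widetilde O$ also hides logarithmic factors.

\begin{definition}[stationarity]
A point $x$ is $(\varepsilon_\varphi,\varepsilon_A)$-stationary for \eqref{eq:P} if $\Vert A(x)\Vert\le\varepsilon_A$ and $\dist(-\nabla f(x)-J_A^\top(x)y,\partial g(x))\le\varepsilon_\varphi$ for some $y\in\bR^m$.
\end{definition}

The following are Assumptions 5 and 4 of \citet{bodard}. They are in force in Sections~\ref{sec:alm} and \ref{sec:inner}.

\begin{assumption}\label{as:smooth}
The function $g$ is the indicator of a compact convex set $\cX$ of diameter $D>0$, so that $\partial g=N_{\cX}$.
On $\cX$, the maps $\nabla f$ and $J_A$ are Lipschitz with constants $L_f>0$ and $L_A\ge0$, and $\Vert\nabla f\Vert$, $\Vert A\Vert$, $\Vert J_A\Vert$ are bounded by positive constants $\nabla f_{\max}$, $A_{\max}$, $J_{\max}$.
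\end{assumption}

\begin{assumption}[regularity]\label{as:reg}
Each compact $\cS\subseteq\dom g$ admits an $R>0$ with
\[
    \dist(-J_A^\top(x)A(x),N_{\dom g}(x))\ge R\Vert A(x)\Vert\qquad\text{for all }x\in\cS.
\]
\end{assumption}

\section{The power augmented Lagrangian method}\label{sec:alm}

Algorithm~\ref{alg:alm} is the outer loop of \citet{bodard}. We abbreviate $\psi_k:=\psi_{\beta_k}(\cdot,y^k)$ and start in $\dom g$.\footnote{A start outside $\cX$ costs at most one more proximal update. The first update lands in $\cX$, where $\psi_1$ is bounded.}

\begin{algorithm}[ht]
\caption{Inexact power ALM}\label{alg:alm}
\begin{algorithmic}[1]
\Require $x^1\in\dom g$, $y^1\in\bR^m$, $\lambda,\sigma_1,\beta_1>0$, $\omega>1$, $\nu\in(0,1]$.
\For{$k=1,2,\dots$}
    \State\label{step:primal} Starting from $x^k$, find $x^{k+1}\in\dom g$ with $\res_{\psi_k}(x^{k+1})\le\lambda/\beta_k$.
    \State $\sigma_{k+1}=\sigma_1\min\Big\{1,\frac{\Vert A(x^1)\Vert^\nu\log^2 2}{\Vert A(x^{k+1})\Vert^\nu(k+1)\log^2(k+2)}\Big\}$, or $\sigma_{k+1}=\sigma_1$ if $A(x^{k+1})=0$.
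    \State $y^{k+1}=y^k+\sigma_{k+1}\nabla\phi(A(x^{k+1}))$ and $\beta_{k+1}=\omega\beta_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

We need two facts about it. The first says how large the penalty must become, and that the initial gaps of the subproblems do not grow with it.

\begin{lemma}[Outer complexity]\label{lem:outer}
There are constants $y_{\max},Q,\Delta$ such that, for all $k\ge1$,
\begin{enumerate}
    \item[(i)] $\Vert y^k\Vert\le y_{\max}$;
    \item[(ii)] $x^{k+1}$ is $\big(\lambda/\beta_k,(Q/\beta_k)^{1/\nu}\big)$-stationary;
    \item[(iii)] $\psi_k(x^k)-\min_{\cX}\psi_k\le\Delta$.
\end{enumerate}
\end{lemma}

The second describes the subproblems after a proximal term has been added.

\begin{lemma}[Convexity and smoothness]\label{lem:curv}
Let $y\in\bR^m$, $\beta>0$, $c\in\bR^n$, and put
\[
    \rho:=L_f+L_A(\Vert y\Vert+\beta A_{\max}^\nu),\qquad H:=3\rho D^{1-\nu}+4\beta J_{\max}^{1+\nu}.
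\]
Then $F:=\psi_\beta(\cdot,y)+\rho\Vert\cdot-c\Vert^2$ is $\rho$-strongly convex and $(H,\nu)$-H\"older smooth on $\cX$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:alm}.

\section{The proximal point inner solver}\label{sec:inner}

Step~\ref{step:primal} of Algorithm~\ref{alg:alm} is carried out by Algorithm~\ref{alg:ppm}, with $\psi=\psi_k$, $u^0=x^k$, $\varepsilon=\lambda/\beta_k$, and $\rho$ from Lemma~\ref{lem:curv}.
The proofs for this section are in Appendix~\ref{app:inner}.

\begin{algorithm}[ht]
\caption{Inexact proximal point method}\label{alg:ppm}
\begin{algorithmic}[1]
\Require $u^0\in\cX$, tolerance $\varepsilon>0$.
\For{$t=0,1,\dots$}
    \State With $F:=\psi+\rho\Vert\cdot-u^t\Vert^2$, find $u^{t+1}\in\cX$ such that $\res_F(u^{t+1})\le\varepsilon/4$.
    \State \textbf{If} $2\rho\Vert u^{t+1}-u^t\Vert\le\varepsilon/2$ \textbf{then} return $u^{t+1}$.
\EndFor
\end{algorithmic}
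\end{algorithm}

\subsection{Complexity analysis of the inner loops}

The next lemma is the only point at which the analysis of the inner loops uses H\"older smoothness. It holds for every proper, lsc and convex $g$.

\begin{lemma}[Short and long steps]\label{lem:step}
Given $H,\varepsilon>0$ and $q\in(0,1]$, set
\begin{equation}\label{eq:rL}
    r:=\Big(\frac{\varepsilon}{5H}\Big)^{1/q},\qquad L:=4Hr^{q-1}.
\end{equation}
Let $x^+$ minimize the model $M(u):=h(x)+\langle\nabla h(x),u-x\rangle+\frac L2\Vert u-x\Vert^2+g(u)$, where $h$ is $(H,q)$-H\"older smooth on the segment $[x,x^+]$.
\begin{enumerate}
    \item[(i)] If the step is \emph{short}, $\Vert x^+-x\Vert\le r$, then $\res_h(x^+)\le\varepsilon$.
    \item[(ii)] If the step is \emph{long}, $\Vert x^+-x\Vert>r$, then $h(x^+)+g(x^+)+\frac14Lr^2\le\min M$.
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:fgm} is the FGM recursion used by \citet[Algorithm 4]{bodard}, stopped at its first short step.
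There, $L$ is expressed through an accuracy parameter $\delta$, whose value the statement of their theorem leaves open.
For $\nu<1$, \eqref{eq:rL} amounts to a choice of $\delta$. For $\nu=1$, it amounts to supplying $4H$ as the Lipschitz constant.
Each iteration evaluates one gradient and two projections.

\begin{algorithm}[ht]
\caption{Fast gradient method \citep{devolder}, stopped at the first short step}\label{alg:fgm}
\begin{algorithmic}[1]
\Require $x_0\in\cX$, tolerance $\varepsilon>0$, constants $\rho,H,\nu$.
\State Take $r,L$ from \eqref{eq:rL} with $q=\nu$. Define $\alpha_j>0$ and $S_j:=\sum_{i=0}^j\alpha_i$ by $\alpha_0=1$ and $L+\rho S_j=L\alpha_{j+1}^2/S_{j+1}$.
\For{$j=0,1,\dots$}
    \State $x_j^+=\proj_{\cX}(x_j-\frac1L\nabla F(x_j))$. \textbf{If} $\Vert x_j^+-x_j\Vert\le r$ \textbf{then} return $x_j^+$.
    \State $z_j=\argmin_{\cX}\Phi_j$, where $\ell_i(x):=F(x_i)+\langle\nabla F(x_i),x-x_i\rangle$ and
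    \[
        \Phi_j(x):=\tfrac L2\Vert x-x_0\Vert^2+\textstyle\sum_{i=0}^j\alpha_i\big[\ell_i(x)+\tfrac\rho2\Vert x-x_i\Vert^2\big].
    \]
    \State $x_{j+1}=\tau_jz_j+(1-\tau_j)x_j^+$, where $\tau_j=\alpha_{j+1}/S_{j+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

While the steps are long, the margin in Lemma~\ref{lem:step}(ii) keeps the total weight $S_j$ below $2D^2/r^2$. Since $S_j$ grows geometrically, a short step must soon occur.

\begin{theorem}[Inner complexity]\label{th:fgm}
Let $F$ be $\rho$-strongly convex and $(H,\nu)$-H\"older smooth on $\cX$. Then Algorithm~\ref{alg:fgm} returns a point $x\in\cX$ with $\res_F(x)\le\varepsilon$ after at most
\[
    2+\big(1+\sqrt{L/\rho}\,\big)\max\{0,\log(2D^2/r^2)\}
\]
iterations.
\end{theorem}

It remains to count the calls to FGM.

\begin{lemma}[Proximal point complexity]\label{lem:ppm}
Algorithm~\ref{alg:ppm} returns a point $u\in\cX$ with $\res_\psi(u)\le\varepsilon$ after at most $1+32\rho\,\varepsilon^{-2}(\psi(u^0)-\min_{\cX}\psi)$ iterations.
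\end{lemma}

\subsection{Joint complexity analysis}

Multiplying the two counts gives the main result.

\begin{theorem}[Total complexity]\label{th:main}
Let Assumptions~\ref{as:smooth} and \ref{as:reg} hold. Run Algorithm~\ref{alg:alm} with Algorithm~\ref{alg:ppm} as inner solver, and compute the proximal updates by Algorithm~\ref{alg:fgm}.
Then an $(\varepsilon_\varphi,\varepsilon_A)$-stationary point of \eqref{eq:P} is reached within $\max\{T_\varphi,T_A\}$ FGM iterations, where
\[
    T_\varphi=\widetilde O\big(\varepsilon_\varphi^{-2-1/\nu}\big),\qquad T_A=\widetilde O\big(\varepsilon_A^{-1-2\nu}\big).
\]
If $A$ is affine, and accordingly $L_A=0$, then
\[
    T_\varphi=\widetilde O\big(\varepsilon_\varphi^{-3/2-1/\nu}\big),\qquad T_A=\widetilde O\big(\varepsilon_A^{-1-3\nu/2}\big).
\]
\end{theorem}

This implies Theorems 5 and 6 of \citet{bodard} for every $\nu\in(0,1]$, because
\[
    p_{\rm nl}-\Big(2+\frac1\nu\Big)=\frac{1-\nu}{\nu(1+3\nu)}\ge0,\qquad
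    p_{\rm lin}-\Big(\frac32+\frac1\nu\Big)=\frac{(1-\nu)(2+\nu)}{2\nu(1+3\nu)}\ge0.
\]

\section{The double-loop method with a generic convex term}\label{sec:general}

\citet[Theorem 2]{bodard} also consider solving step~\ref{step:primal} directly by the UPFAG method of \citet{ghadimi}, with a sufficiently small step size.
Assumption~\ref{as:smooth} is then relaxed as follows.

\begin{assumption}\label{as:local}
On each compact subset of $\dom g$, the function $g$ is Lipschitz, and $\nabla f$ and $J_A$ are H\"older continuous of orders $\nu_f,\nu_A\in(0,1]$.
Moreover, $\dom g$ has nonempty interior, and $\liminf_{\Vert x\Vert\to\infty}\varphi(x)/\Vert x\Vert>0$.
\end{assumption}

With $q:=\min\{\nu_f,\nu_A,\nu\}$, they state a bound of the form \eqref{eq:T} on the number of UPFAG iterations, with $p=\frac{5+3q}{2q}$, without assuming that the iterates are bounded.
In that generality the statement fails. For $x=(a,b)\in\bR^2$, take
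\[
    f(x)=a^2+b^2,\qquad g=0,\qquad A(x)=1+e^a-b^2,\qquad x^1=(0,0).
\]
This problem is feasible and satisfies Assumption~\ref{as:local}. It satisfies Assumption~\ref{as:reg} with $R=\min_{\cS}\Vert\nabla A\Vert>0$.
Every $\psi_k$ is even in $b$, so gradient steps and convex combinations never leave the line $b=0$.
On this line $A>1$, so no iterate is nearly feasible.

Once boundedness is assumed, Lemma~\ref{lem:step} gives the bound with the smaller exponent $1+\frac2q$.
We use only the following part of the definition of UPFAG for an objective $\Psi$.
Each iteration tries a proximal gradient step $x\mapsto x^+$ from the current point, with a step size $\gamma$ chosen by the user.
The trial is accepted whenever $\Psi(x^+)\le\Psi(x)-\frac1{2\gamma}\Vert x^+-x\Vert^2$, and the next iterate then has objective at most $\Psi(x^+)$.

\begin{theorem}[Double-loop complexity]\label{th:double}
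Let Assumptions~\ref{as:reg} and \ref{as:local} hold, and let $\cS\subseteq\dom g$ be compact and convex.
If the iterates of Algorithm~\ref{alg:alm} lie in $\cS$, then Lemma~\ref{lem:outer}(i) and (ii) remain valid, and $\psi_k$ is $(C\beta_k,q)$-H\"older smooth on $\cS$ for a constant $C>0$.

Suppose further that step~\ref{step:primal} uses UPFAG with $\gamma=1/L$ and returns its first short trial point, where $r,L$ are given by \eqref{eq:rL} with $H=C\beta_k$ and $\varepsilon=\lambda/\beta_k$.
If its iterates and trial points also lie in $\cS$, then an $(\varepsilon_\varphi,\varepsilon_A)$-stationary point is reached within $O(\max\{\varepsilon_\varphi^{-1},\varepsilon_A^{-\nu}\}^{1+2/q})$ UPFAG iterations.
\end{theorem}

The proof is in Appendix~\ref{app:general}. When $\dom g$ is compact, one can always take $\cS=\dom g$.

\section{Conclusion}

The inner loops of the power ALM need small residuals, and the steps on which the quadratic upper bound can fail already provide them.
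Stopping at the first short step therefore reduces the analysis to that of the smooth fast gradient method.
This gives a self-contained proof of the total complexity theorem, with smaller exponents for every $\nu<1$. We do not claim that these exponents are optimal.

\appendix
\section{Proofs}

\subsection{Proofs of section \ref{sec:alm}}\label{app:alm}

\subsubsection*{Proof of Lemma \ref{lem:outer}}
\begin{proof}
(i) The increments $\Vert y^{k+1}-y^k\Vert=\sigma_{k+1}\Vert A(x^{k+1})\Vert^\nu=O\big(\frac{1}{(k+1)\log^2(k+2)}\big)$ are summable.

(ii) Let $x=x^{k+1}$. Step~\ref{step:primal} is precisely the bound on the dual residual, for the multiplier $y^k+\beta_k\nabla\phi(A(x))$.
If $A(x)\ne0$, multiply Assumption~\ref{as:reg} (with $\cS=\cX$) by $\beta_k\Vert A(x)\Vert^{\nu-1}$. Since $N_{\cX}(x)$ is a cone, this and step~\ref{step:primal} give
\begin{equation}\label{eq:feas}
    R\beta_k\Vert A(x)\Vert^\nu\le\dist\big(-\beta_kJ_A^\top(x)\nabla\phi(A(x)),N_{\cX}(x)\big)\le\tfrac{\lambda}{\beta_1}+\nabla f_{\max}+J_{\max}y_{\max}=:RQ.
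\end{equation}

(iii) By (i), $f+\langle y^k,A\rangle$ is bounded on $\cX$ uniformly in $k$.
The penalty term is nonnegative, and by (ii) it satisfies $\beta_k\phi(A(x^k))\le\omega QA_{\max}$ for $k\ge2$.
The gap for $k=1$ is a constant.
\end{proof}

\subsubsection*{Proof of Lemma \ref{lem:curv}}
\begin{proof}
We first check that $\phi$ is $(4,\nu)$-H\"older smooth. Let $u\ne v$ and $a:=\Vert u\Vert\ge b:=\Vert v\Vert$.
Inserting $a^{\nu-1}v$, and using $b^\nu\le a^\nu$ and $a-b\le\Vert u-v\Vert\le2a$, we get
\[
    \Vert\nabla\phi(u)-\nabla\phi(v)\Vert\le a^{\nu-1}\Vert u-v\Vert+(b^\nu-a^{\nu-1}b)\le2a^{\nu-1}\Vert u-v\Vert\le4\Vert u-v\Vert^\nu.
\]
Write $\psi=\psi_\beta(\cdot,y)$ and $w(x)=y+\beta\nabla\phi(A(x))$, and fix $x,x'\in\cX$.
The ordinary Lagrangian $\Lambda:=f+\langle w(x),A(\cdot)\rangle$ has a $\rho$-Lipschitz gradient on $\cX$, and $\nabla\Lambda(x)=\nabla\psi(x)$. By convexity of $\phi$,
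\[
    \psi(x')-\psi(x)\ge\Lambda(x')-\Lambda(x)\ge\langle\nabla\psi(x),x'-x\rangle-\tfrac\rho2\Vert x'-x\Vert^2.
\]
Moreover,
\begin{equation}\label{eq:split}
    \nabla\psi(x')-\nabla\psi(x)=\nabla\Lambda(x')-\nabla\Lambda(x)+J_A^\top(x')\big(w(x')-w(x)\big)
\end{equation}
has norm at most $\rho\Vert x'-x\Vert+4\beta J_{\max}^{1+\nu}\Vert x'-x\Vert^\nu$.
Both claims follow, since the proximal term has Hessian $2\rho I$ and $\Vert x'-x\Vert\le D^{1-\nu}\Vert x'-x\Vert^\nu$.
\end{proof}

\subsection{Proofs of section \ref{sec:inner}}\label{app:inner}

\subsubsection*{Proof of Lemma \ref{lem:step}}
\begin{proof}
Let $s=\Vert x^+-x\Vert$. Optimality of $x^+$ means $-\nabla h(x)-L(x^+-x)\in\partial g(x^+)$. If $s\le r$, then
\[
    \res_h(x^+)\le Ls+Hs^q\le5Hr^q=\varepsilon.
\]
If $s>r$, then the mean value theorem gives
\[
    h(x^+)-h(x)-\langle\nabla h(x),x^+-x\rangle\le Hs^{1+q}\le\tfrac L4s^2\le\tfrac L2s^2-\tfrac L4r^2.\qedhere
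\]
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:fgm}}
\begin{proof}
The output has residual at most $\varepsilon$ by Lemma~\ref{lem:step}(i). We claim that if steps $0,\dots,j$ are long, then
\begin{equation}\label{eq:inv}
    \Phi_j(x)\ge S_j\big(F(x_j^+)+\tfrac14Lr^2\big)\qquad\text{for all }x\in\cX.
\end{equation}
For $j=0$ this follows from Lemma~\ref{lem:step}(ii).
Suppose that it holds for $j$ and that step $j+1$ is long.
Given $x\in\cX$, let $u=\tau_jx+(1-\tau_j)x_j^+\in\cX$, so that $u-x_{j+1}=\tau_j(x-z_j)$.
The function $\Phi_j$ is strongly convex with modulus $L+\rho S_j=LS_{j+1}\tau_j^2$.
By \eqref{eq:inv} and convexity of $F$, its minimum over $\cX$, attained at $z_j$, is at least $S_j\ell_{j+1}(x_j^+)$. Hence
\begin{align*}
    \Phi_{j+1}(x)&\ge S_j\ell_{j+1}(x_j^+)+\tfrac L2S_{j+1}\tau_j^2\Vert x-z_j\Vert^2+\alpha_{j+1}\ell_{j+1}(x)\\
    &=S_{j+1}\big(\ell_{j+1}(u)+\tfrac L2\Vert u-x_{j+1}\Vert^2\big)
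    \ \ge\ S_{j+1}\big(F(x_{j+1}^+)+\tfrac14Lr^2\big),
\end{align*}
again by Lemma~\ref{lem:step}(ii). This proves \eqref{eq:inv}.

Strong convexity of $F$ gives $\Phi_j\le\frac12LD^2+S_jF$ on $\cX$. Comparing with \eqref{eq:inv} at $x=x_j^+$ yields
\[
    S_j\le2D^2/r^2.
\]
On the other hand, $L\alpha_{i+1}^2\ge\rho S_i^2$ for all $i$, so $S_j\ge(1+\sqrt{\rho/L})^j$.
Since $\log(1+t)\ge t/(1+t)$, steps $0,\dots,j$ can all be long only if $j\le(1+\sqrt{L/\rho})\log(2D^2/r^2)$.
\end{proof}

\subsubsection*{Proof of Lemma \ref{lem:ppm}}
\begin{proof}
Let $d=\Vert u^{t+1}-u^t\Vert$. At termination, $\res_\psi(u^{t+1})\le\varepsilon/4+2\rho d\le\varepsilon$.
In every other iteration $\rho d>\varepsilon/4$. Strong convexity of $F$ and $\res_F(u^{t+1})\le\varepsilon/4$ then give
\[
    \psi(u^t)=F(u^t)\ge F(u^{t+1})-\tfrac\varepsilon4d+\tfrac\rho2d^2
    =\psi(u^{t+1})+\big(\rho d-\tfrac\varepsilon4\big)d+\tfrac\rho2d^2\ge\psi(u^{t+1})+\frac{\varepsilon^2}{32\rho}.
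\]
These decreases add up to at most $\psi(u^0)-\min_{\cX}\psi$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:main}}
\begin{proof}
Consider an outer iteration with penalty $\beta=\beta_k\ge\beta_1$.
Lemmas~\ref{lem:outer}(i) and \ref{lem:curv} give $L_f\le\rho=O(\beta)$ and $H=\Theta(\beta)$.
FGM is called with tolerance $\lambda/(4\beta)$, so by \eqref{eq:rL},
\[
    r=\Theta(\beta^{-2/\nu}),\qquad L=\Theta(\beta^{2/\nu-1}),\qquad\text{and in particular}\quad\rho=O(L).
\]
By Lemmas~\ref{lem:outer}(iii) and \ref{lem:ppm} there are $O(\rho\beta^2)$ calls. By Theorem~\ref{th:fgm} each takes $\widetilde O(\sqrt{L/\rho})$ iterations.
The outer iteration thus costs
\[
    \widetilde O\big(\beta^2\sqrt{\rho L}\big)=\widetilde O\big(\sqrt\rho\,\beta^{3/2+1/\nu}\big)=\widetilde O(\beta^p),
\]
with $p=2+\frac1\nu$ in general, and $p=\frac32+\frac1\nu$ when $L_A=0$, because then $\rho=L_f$.

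By Lemma~\ref{lem:outer}(ii), $x^{k+1}$ is $(\varepsilon_\varphi,\varepsilon_A)$-stationary once $\beta_k\ge B:=\max\{\beta_1,\lambda/\varepsilon_\varphi,Q/\varepsilon_A^\nu\}$.
The first such $\beta_k$ is at most $\omega B$. As the penalties grow geometrically, the total cost is $\widetilde O(B^p)$.
\end{proof}

\subsection{Proofs of section \ref{sec:general}}\label{app:general}

\subsubsection*{Proof of Theorem \ref{th:double}}
\begin{proof}
There is a $G>0$ such that $g(u)-g(x)\le G\Vert u-x\Vert$ whenever $x\in\cS$, $u\in\dom g$ and $\Vert u-x\Vert\le1/G$.
Otherwise there would be violating pairs $(x_i,u_i)$ for $G=i=1,2,\dots$, and $g$ would not be Lipschitz on the compact set $\cS\cup\{u_1,u_2,\dots\}$.
For $x\in\cS$ and $v\in\partial g(x)$, it follows that $\langle v,d\rangle\le G\Vert d\Vert$ on the tangent cone of $\dom g$ at $x$.
This cone contains $d=v-\proj_{N_{\dom g}(x)}(v)$, so $\dist(v,N_{\dom g}(x))\le G$.

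Consequently \eqref{eq:feas} holds with $N_{\dom g}$ in place of $N_{\cX}$, with constants taken on $\cS$, and with $G$ added to the right-hand side.
The rest of the proof of Lemma~\ref{lem:outer} is unchanged.
Since $g$ is bounded on $\cS$, it also shows that $\Psi:=\psi_k+g$ satisfies $\Psi(x^k)-\min_{\cS}\Psi=O(1)$.
In \eqref{eq:split}, both differences are $O(\beta_k\Vert x'-x\Vert^q)$ on $\cS$, which provides $C$.

A short trial point satisfies step~\ref{step:primal} by Lemma~\ref{lem:step}(i).
For a long one, Lemma~\ref{lem:step}(ii) and $L$-strong convexity of $M$ give
\[
    \Psi(x^+)\le\min M\le M(x)-\tfrac L2\Vert x^+-x\Vert^2=\Psi(x)-\tfrac L2\Vert x^+-x\Vert^2.
\]
The trial is therefore accepted, and $\Psi$ decreases by at least $\frac12Lr^2=2Hr^{1+q}=\Theta(\beta_k^{-1-2/q})$.
So outer iteration $k$ takes $O(\beta_k^{1+2/q})$ UPFAG iterations. Summing as in the proof of Theorem~\ref{th:main} gives $O(B^{1+2/q})$.
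\end{proof}

\end{document}
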